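\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,array}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Latent Capacity Region: Broadcast With Common Messages to Two Classes of Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent capacity region of a rate vector consists of the rate vectors supported by every broadcast channel that supports the given one. Tian determined it for $K$ receivers when the rate of a message depends only on how many receivers want it. We divide the receivers into classes, and let the rate depend on how many receivers of each class want the message. We determine the latent capacity region for two classes of arbitrary sizes, and for three classes of sizes $(K-2,1,1)$. In both cases it is an explicit polytope generated by superposition coding and rate transfer. Tian's theorem and the three-receiver theorem of Grokop and Tse are special cases. For every $K\geq 6$, these are the only partitions for which this polytope is always the latent capacity region: for each other partition, an explicit binary linear code reaches a point outside it.
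\end{abstract}
\begin{IEEEkeywords}
Broadcast channel, common message, combination network, superposition coding.
\end{IEEEkeywords}

\section{Introduction}

Some facts about the capacity region of a multi-user channel can be established without knowing the channel. A reliable code delivers certain strings of bits to certain receivers, and an outer code may use these strings for another purpose. With two receivers, for instance, a common bit can serve as an individual bit, and one individual bit for each receiver can serve as a common bit. With $K$ receivers there is a message for each of the $2^K-1$ non-empty groups, and many more conversions are possible. Which rate vectors are then achievable on every channel on which a given vector $\vec R^*$ is achievable?

Grokop and Tse \cite{GT} posed this question and answered it for two and three receivers. Tian \cite{Tian} named the answer the \emph{latent capacity region}, and found it for all $K$ when groups of equal size have equal rates. His region is generated by pairwise exchanges between group sizes, implemented by rate splitting and erasure codes. Salimi, Liu and Cui \cite{SLC,SLC2} gave an explicit description of that region by inequalities, which they derived as generalized cut-set bounds. Romero and Varanasi \cite{RV16,RV20} showed that superposition coding with rate splitting attains both the three-receiver region and the symmetric one. The problem is closely tied to the capacity of combination networks, which is also known for several sets of two to four messages \cite{SPD,SV1,SV2}. With all messages present, we know of no published exact characterization beyond the three-receiver and fully symmetric cases.

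Full symmetry excludes even a system with strong and weak receivers. In this work the receivers are partitioned into classes, and rates need only be invariant under permutations within each class. We determine the latent capacity region for two classes of any sizes $K_1$ and $K_2$. It has $(K_1+1)(K_2+1)-1$ rate coordinates, compared with $K$ in \cite{Tian}, and pairwise exchanges no longer generate it. We also determine the region for class sizes $(K-2,1,1)$, which for $K=3$ is the unrestricted problem of \cite{GT}. Finally, we show that the same characterization fails for every other partition, with the possible exception of the sizes $(2,2,1)$ and $(1,1,1,1)$, which we do not decide.

The coding ideas in the forward part are known. The two basic operations are those of \cite{RV16,RV20}. Their linear implementation, and the use of negative intermediate rates, follow ideas of Saeedi Bidokhti, Prabhakaran and Diggavi \cite{SPD}. Our contribution lies in the converses and the counterexamples. Like Tian, we start from $K$-way submodularity \cite{HKL} on a channel of the kind introduced in \cite{GT}. For two classes, we then read the intermediate rates of a superposition code directly from the entropies of an arbitrary code. This also gives a short proof of Tian's converse. For sizes $(K-2,1,1)$, we compare the entropies of an arbitrary code with a weighted sum of matroid rank functions of rank one and two.

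The same kind of symmetry was studied for entropy functions by Chen and Yeung \cite{CY}. They showed that Shannon-type inequalities do not characterize the entropy region with two classes of size at least two. Such inequalities nevertheless suffice for the converses here.

\section{Problem Definition and Preliminaries}

The receivers $1,\ldots,K$ are partitioned into $m$ classes of sizes $K_1\geq\cdots\geq K_m$. The \emph{type} of a set $\mc A$ of receivers is $t=(t_1,\ldots,t_m)$, where $t_c$ is the number of its members in class $c$. The set of types,
\[
\mc T=\prod_{c=1}^m\{0,1,\ldots,K_c\},
\]
is ordered componentwise. An \emph{up-set} is a subset of $\mc T$ that contains, with each type, all larger types. A \emph{down-set} is the complement of an up-set. We write $\mc S_k=\{\mc A:k\in\mc A\}$. The bracket $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise.

A non-negative rate vector $\vec R=(R_{\mc A})_{\mc A\neq\emptyset}$ is \emph{class-symmetric} if $R_{\mc A}$ depends only on the type of $\mc A$. All rate vectors below are class-symmetric. Such a vector is determined by its totals
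\begin{align}
r_t=\sum_{\mc A\text{ of type }t}R_{\mc A},\qquad t\in\mc T\setminus\{0\},
\end{align}
and we identify $\vec R$ with $\vec r$, and $\vec R^*$ with $\vec r^*$. The empty set and the type $0$ have rate zero.

\begin{definition}
An $(n,\vec R)$ code for a broadcast channel $p(y_1^n,\ldots,y_K^n|x^n)$ encodes independent uniform messages $W_{\mc A}$, of $\lfloor nR_{\mc A}\rfloor$ bits each, into $X^n$. Receiver $k$ decodes $(W_{\mc A}:\mc A\in\mc S_k)$ from $Y_k^n$. The vector $\vec R$ is achievable if there are such codes whose average error probability tends to zero as $n\to\infty$. The closure of the set of achievable class-symmetric vectors is denoted by $\mc C_p$.
\end{definition}

\begin{definition}
The latent capacity region of $\vec R^*$ is
\[
\mc C(\vec R^*)=\bigcap_{p:\,\vec R^*\in\mc C_p}\mc C_p .
\]
\end{definition}

For $m=1$ this is the region of \cite{Tian}. Our results hold whether $p$ ranges over all channels or only over discrete memoryless ones.

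A \emph{polymatroid} is a non-decreasing submodular set function $h$ with $h(\emptyset)=0$. We write $h(\mc F|\mc G)=h(\mc F\cup\mc G)-h(\mc G)$. This quantity is submodular in $\mc F$ and non-increasing in $\mc G$. We need the following known inequality.

\begin{lemma}[$K$-way submodularity \cite{HKL}]
\label{lem:kway}
Let $g$ be submodular, and let $\widehat{\mc F}_i$ be the set of elements that lie in at least $i$ of the sets $\mc F_1,\ldots,\mc F_N$. Then $\sum_{k=1}^N g(\mc F_k)\geq\sum_{i=1}^N g(\widehat{\mc F}_i)$.
\end{lemma}

\section{Main Result}

Let $\mc C^*(\vec R^*)$ be the set of rate vectors $\vec R$ for which there are real numbers $y_t$, $t\neq0$, such that
\begin{align}
\sum_{t\in\mc D}t_c\,y_t&\leq\sum_{t\in\mc D}t_c\,r^*_t
&&\text{for every class $c$ and every down-set $\mc D$},\label{eq:S}\\
\sum_{t\in\mc U}r_t&\leq\sum_{t\in\mc U}y_t
&&\text{for every up-set $\mc U$ with $0\notin\mc U$}.\label{eq:T}
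\end{align}
Condition (\ref{eq:S}) describes superposition coding, in which small groups jointly carry the messages of larger ones. Condition (\ref{eq:T}) describes rate transfer from a group to its subgroups. With $\vec y\geq0$ imposed, this is the class-symmetric form of the inner bound in \cite{RV16,RV20}.

\begin{theorem}
\label{thm:main}
For every partition and every class-symmetric $\vec R^*\geq0$, we have $\mc C^*(\vec R^*)\subseteq\mc C(\vec R^*)$. If there are at most two classes, or if the class sizes are $(K-2,1,1)$, then
\[
\mc C(\vec R^*)=\mc C^*(\vec R^*).
\]
With at most two classes, $\vec y$ in (\ref{eq:S}) and (\ref{eq:T}) may be taken non-negative.
\end{theorem}

\begin{theorem}
\label{thm:sharp}
Suppose that there are at least three classes, and that their sizes are not $(K-2,1,1)$, $(2,2,1)$ or $(1,1,1,1)$. Then $\mc C(\vec R^*)\neq\mc C^*(\vec R^*)$ for some class-symmetric $\vec R^*$. In particular, for $K\geq6$, equality holds for all $\vec R^*$ if and only if there are at most two classes or the sizes are $(K-2,1,1)$.
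\end{theorem}

\textit{Example:} Let $m=1$, so that $r_i=\binom Ki R_i$. By (\ref{eq:T}), rate can move from level $i$ to a level $j<i$ with $r_j=r_i$. By (\ref{eq:S}), it can move to a level $j>i$ with $jr_j=ir_i$. The resulting ratios $R_j/R_i$ are $\binom Ki/\binom Kj$ and $\binom{K-1}{i-1}/\binom{K-1}{j-1}$, which are the exchange rates of \cite{Tian}.

\textit{Example:} Take two classes of size at least two, with $r^*_{(2,1)}=r^*_{(1,2)}=1$ and all other rates zero. Either type alone yields at most $r_{(2,2)}=1/2$, because each of its messages reaches only one receiver in one of the classes. Together they yield $r_{(2,2)}=3/2$, by taking $\vec y=\vec r$. Thus different types must in general be converted jointly.

The region has a dual description, which we use in both theorems.

\begin{definition}
A \emph{price system} consists of non-increasing functions $\pi_1,\ldots,\pi_m:\mc T\to[0,\infty)$ whose \emph{weight}
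\[
w(t)=\sum_{c=1}^m t_c\,\pi_c(t)
\]
is non-decreasing on $\mc T$.
\end{definition}

Thus a larger group is worth at least as much, while each of its members pays no more. In economics, such prices are called cross-monotonic cost shares \cite{MS}.

\begin{lemma}
\label{lem:dual}
A rate vector $\vec R\geq0$ lies in $\mc C^*(\vec R^*)$ if and only if
\begin{align}
\sum_t w(t)\,r_t\leq\sum_t w(t)\,r^*_t\label{eq:price}
\end{align}
for every price system.
\end{lemma}

The proof is in the Appendix. Monotonicity needs to be imposed only between neighboring types. Hence, for two classes, membership in the latent capacity region is decided by a linear program with $O(K_1K_2)$ variables and constraints.

\section{Proof of the Forward Part for Theorem \ref{thm:main}}

Define the polyhedral cones
\begin{align*}
\mc K_S&=\Big\{\vec d:\sum_{t\in\mc D}t_cd_t\geq0\text{ for all classes $c$ and down-sets $\mc D$}\Big\},\\
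\mc K_T&=\Big\{\vec d:\sum_{t\in\mc U}d_t\geq0\text{ for all up-sets $\mc U\not\ni0$}\Big\}.
\end{align*}
A vector $\vec r\geq0$ lies in $\mc C^*(\vec R^*)$ exactly when $\vec r^*-\vec r\in\mc K_S+\mc K_T$.

Let $\vec M$ and $\vec N$ be class-symmetric vectors of non-negative integers, and let $q$ be a power of two. An \emph{outer code of size $(\vec M,\vec N)$} has $N_{\mc A}$ message symbols and $M_{\mc A}$ \emph{carrier} symbols in $\mathbb F_q$ for each group $\mc A$. The carriers are functions of all the messages. For each $k$, the carriers of the groups in $\mc S_k$ must determine the messages of the groups in $\mc S_k$.

\begin{lemma}
\label{lem:outer}
Suppose that an outer code of size $(\vec M,\vec N)$ exists. If $\vec R\in\mc C_p$, $\lambda>0$ and $\lambda\vec M\leq\vec R$, then $\lambda\vec N\in\mc C_p$.
\end{lemma}

\begin{IEEEproof}
For $0<\epsilon<1/2$, some achievable vector is at least $(1-\epsilon)\lambda\vec M$. The messages of its length-$n$ code can hold, after padding, the carriers of $\lfloor(1-\epsilon)\lambda n/\log_2q\rfloor$ copies of the outer code. Carriers need not be independent or uniform. We therefore add to each padded string an independent uniform string known to all terminals. Averaged over these strings, the error probability is at most that of the channel code, so some fixed choice of them does as well. Hence $(1-2\epsilon)\lambda\vec N$ is achievable. Let $\epsilon\to0$.
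\end{IEEEproof}

\begin{lemma}
\label{lem:step}
If $\vec r\in\mc C_p$, $\vec r'\geq0$, and $\vec d=\vec r-\vec r'$ lies in $\mc K_S$ or in $\mc K_T$, then $\vec r'\in\mc C_p$.
\end{lemma}

\begin{IEEEproof}
It suffices to construct, for every positive integer $L$, an outer code of size $(\lceil L\vec R\rceil,\lfloor L\vec R'\rfloor)$. We can then apply Lemma \ref{lem:outer} with $\lambda=(1-\epsilon)/L$, and let first $L\to\infty$ and then $\epsilon\to0$.

Suppose $\vec d\in\mc K_T$. Let $\mc F$ be a family of non-empty groups closed under taking supersets, and let $f(t)$ be the fraction of the groups of type $t$ that lie in $\mc F$. For $t\leq t'$, a uniform group of type $t$ can be enlarged at random to a uniform group of type $t'$. Thus $f$ is non-decreasing with $f(0)=0$, and is a non-negative combination of indicators of up-sets not containing $0$. It follows that
\[
\sum_{\mc A\in\mc F}(R_{\mc A}-R'_{\mc A})=\sum_tf(t)d_t\geq0 .
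\]
This gives Hall's condition for assigning to each message symbol of a group $\mc A$ its own carrier symbol of a group $\mc B\supseteq\mc A$. The assignment is the required code.

Suppose $\vec d\in\mc K_S$. Let each carrier symbol of $\mc A$ be a linear combination, with distinct indeterminate coefficients, of the message symbols of all groups $\mc B\supseteq\mc A$. The carriers seen by a receiver then involve only its own messages. Fix a receiver $k$ in class $c$, and let $\mc F\subseteq\mc S_k$ be closed under taking subsets that contain $k$. Among the groups of type $t$ in $\mc S_k$, let $f(t)$ be the fraction that lie in $\mc F$, and put $f(t)=1$ if $t_c=0$. By the same coupling, $f$ is non-increasing, so
\[
\sum_{\mc A\in\mc F}(R_{\mc A}-R'_{\mc A})=\frac1{K_c}\sum_tf(t)\,t_cd_t\geq0 .
\]
By Hall's theorem, the message symbols of receiver $k$ can be matched to distinct carriers that it sees and in which they appear. Its coefficient matrix therefore has a minor, using all its message symbols, that is a non-zero polynomial. For large $q$, some choice of coefficients in $\mathbb F_q$ makes the product of these $K$ minors non-zero. Every receiver can then decode.
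\end{IEEEproof}

\begin{IEEEproof}[Proof of the forward part]
Let $\vec r^*\in\mc C_p$ and $\vec r\in\mc C^*(\vec R^*)$. Suppose first that $\sum_tt_cr^*_t=0$ for some class $c$. Then (\ref{eq:price}) with $w(t)=t_c$ shows that $\vec r$ also sends nothing to that class. A price system for the other classes extends to all classes by ignoring $t_c$ and setting $\pi_c=0$. By Lemma \ref{lem:dual}, we may therefore delete class $c$. If no class remains, then $\vec r=0$ and there is nothing to prove. Otherwise we may assume
\[
\theta=\min_c\frac1{K_c}\sum_tt_cr_t^*>0 .
\]

Since $\vec y$ may have negative entries, we first create a small reserve of every type. Let $\vec u$ have the entry $\theta$ at the largest type and zeros elsewhere, and let $\vec v$ have all entries equal to $\theta/|\mc T|$. Then $\vec r^*-\vec u\in\mc K_S$ and $\vec u-\vec v\in\mc K_T$. Two applications of Lemma \ref{lem:step} give $(1-\epsilon)\vec r^*+\epsilon\vec v\in\mc C_p$ for $0<\epsilon<1$.

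Write $\vec r^*-\vec r=\vec d'+\vec d''$ with $\vec d'\in\mc K_S$ and $\vec d''\in\mc K_T$. Subtract $(1-\epsilon)\vec d'/L$ and $(1-\epsilon)\vec d''/L$ alternately, $L$ times each. After every second step, the current vector is at least $\epsilon\vec v$. For large $L$, all intermediate vectors are therefore non-negative, and Lemma \ref{lem:step} applies at each step. Thus $(1-\epsilon)\vec r+\epsilon\vec v\in\mc C_p$. Letting $\epsilon\to0$ gives $\vec r\in\mc C_p$.
\end{IEEEproof}

\section{Proof of the Converse Part for Theorem \ref{thm:main}}

Fix $\vec R\in\mc C(\vec R^*)$. We first obtain entropy bounds valid for any partition, and then treat the two cases of the theorem.

\subsection{A Bound for Each Class}

A set of types is identified with the family of all groups of those types. Let $\mc L_{c,i}=\{t:t_c\geq i\}$, so that $\mc L_{c,0}=\mc T$ and $\mc L_{c,K_c+1}=\emptyset$.

\begin{lemma}
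\label{lem:class}
There is a polymatroid $h$ on $\mc T$ such that, for every $\mc V\subseteq\mc T$ and every class $c$,
\begin{align}
\sum_{t\in\mc V}r_t&\leq h(\mc V),\label{eq:msg}\\
\sum_{t\notin\mc V}t_cr^*_t&\geq\sum_{i=1}^{K_c}h(\mc L_{c,i}|\mc V)
=\sum_{i=1}^{K_c}i\,h(\mc L_{c,i}|\mc L_{c,i+1}\cup\mc V).\label{eq:class}
\end{align}
\end{lemma}

\begin{IEEEproof}
We use the channel of \cite{GT,Tian}, with erasures added to accommodate arbitrary real rates. Fix $0<\eta<1$. The input has a component $X_{\mc A}$ of $\lceil R^*_{\mc A}/\eta\rceil$ bits for each group. Independently at each use, with probability $\eta$ we have $V_{\mc A}=X_{\mc A}$ for all $\mc A$, and otherwise all $V_{\mc A}$ are erased. Receiver $k$ observes $(V_{\mc A}:\mc A\in\mc S_k)$. Component $\mc A$ is an erasure channel with capacity between $R^*_{\mc A}$ and $R^*_{\mc A}+\eta$. Coding on each component separately shows that $\vec R^*\in\mc C_p$, and hence $\vec R\in\mc C_p$.

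Choose a code of length $n\geq1/\eta$, with error probability at most $\eta$ and rates within $\eta$ of $\vec R$. Let $\Theta$ be the erasure pattern. For a family $\mc F$ of groups, put
\[
h_\eta(\mc F)=\frac1nH\big(W_{\mc A},V^n_{\mc A}:\mc A\in\mc F\,\big|\,\Theta\big),
\]
where the variables of the empty group are constant. These polymatroids are uniformly bounded, so they converge to a polymatroid $h$ along some sequence $\eta\to0$.

The messages are independent of each other and of $\Theta$, which gives (\ref{eq:msg}). Fano's inequality and the bound $H(V^n_{\mc A}|\Theta)\leq n(R^*_{\mc A}+\eta)$ give
\[
h(\mc S_k|\mc V)\leq\sum_{\mc A\in\mc S_k\setminus\mc V}R^*_{\mc A}.
\]
Sum this over the receivers $k$ in class $c$. The right side becomes $\sum_{t\notin\mc V}t_cr_t^*$. The groups that lie in at least $i$ of these families $\mc S_k$ are exactly those in $\mc L_{c,i}$. Lemma \ref{lem:kway}, applied to $h(\cdot|\mc V)$, now gives the inequality in (\ref{eq:class}). The equality is the chain rule.
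\end{IEEEproof}

\subsection{Two Classes}

Write $\mc L_i=\mc L_{1,i}$ and $\mc M_j=\mc L_{2,j}$. A single class is covered by taking $K_2=0$. For $(i,j)\in\mc T$, define
\begin{align}
y_{i,j}&=h(\mc L_i\cup\mc M_{j+1})+h(\mc L_{i+1}\cup\mc M_j)-h(\mc L_i\cup\mc M_j)-h(\mc L_{i+1}\cup\mc M_{j+1})\notag\\
&=h(\mc L_i|\mc L_{i+1}\cup\mc M_{j+1})-h(\mc L_i|\mc L_{i+1}\cup\mc M_j)\ \geq\ 0.\label{eq:y}
\end{align}
This is the mutual information between $\mc L_i$ and $\mc M_j$ given $\mc L_{i+1}$ and $\mc M_{j+1}$. The choice is suggested by the classical fact that two chains of subspaces have a common adapted basis. We show that these numbers satisfy (\ref{eq:S}) and (\ref{eq:T}).

Let $\mc D$ be a down-set, and let $\mc U=\mc T\setminus\mc D$. For each $i$ there is $j_i\in\{0,\ldots,K_2+1\}$ such that $(i,j)\in\mc D$ exactly when $j<j_i$. If $(i',j)\in\mc U$ and $i'\leq i$, then $(i,j)\in\mc U$, and so $j\geq j_i$. Thus $\mc U\subseteq\mc L_{i+1}\cup\mc M_{j_i}$. Summing (\ref{eq:y}) over $j<j_i$ and using $\mc M_0=\mc T$, we obtain
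\begin{align}
\sum_{j<j_i}y_{i,j}=h(\mc L_i|\mc L_{i+1}\cup\mc M_{j_i})\leq h(\mc L_i|\mc L_{i+1}\cup\mc U).\label{eq:row}
\end{align}

Multiply (\ref{eq:row}) by $i$ and sum over $i$. By (\ref{eq:class}), this gives (\ref{eq:S}) for $c=1$. The first line of (\ref{eq:y}) is symmetric in the two classes, so (\ref{eq:S}) also holds for $c=2$.

Next, sum (\ref{eq:row}) over $i=0,\ldots,K_1$ without weights. This gives $\sum_{t\in\mc D}y_t\leq h(\mc T)-h(\mc U)$. For $\mc D=\mc T$, (\ref{eq:row}) is an equality, so $\sum_{t\in\mc T}y_t=h(\mc T)$. Subtracting and using (\ref{eq:msg}),
\[
\sum_{t\in\mc U}y_t\geq h(\mc U)\geq\sum_{t\in\mc U}r_t ,
\]
which is (\ref{eq:T}). The entry $y_{0,0}$ plays no part in (\ref{eq:S}) or (\ref{eq:T}) and is discarded. This proves the converse for at most two classes, with $\vec y\geq0$.

\subsection{One Class and Two Single Receivers}

Now let the sizes be $(K_1,1,1)$, and write
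\[
\mc L_i=\mc L_{1,i},\qquad\mc P=\mc L_{2,1},\qquad\mc Q=\mc L_{3,1}.
\]
By Lemma \ref{lem:dual}, it suffices to prove (\ref{eq:price}) for a fixed price system. For $\lambda\geq0$, the sets $\mc V_c(\lambda)=\{t:\pi_c(t)\leq\lambda\}$ and $\mc U(\lambda)=\{t:w(t)>\lambda\}$ are up-sets. For a polymatroid $g$ on $\mc T$, define
\begin{align}
\Phi(g)=\int_0^\infty\Big(&\sum_{i=1}^{K_1}g\big(\mc L_i|\mc V_1(\lambda)\big)+g(\mc P)-g\big(\mc P\cap\mc V_2(\lambda)\big)\notag\\
&+g(\mc Q)-g\big(\mc Q\cap\mc V_3(\lambda)\big)-g\big(\mc U(\lambda)\big)\Big)\,d\lambda .\label{eq:Phi}
\end{align}
The integrand vanishes for large $\lambda$, and $\Phi$ is linear in $g$. Apply (\ref{eq:class}) to the three classes with the sets $\mc V_1(\lambda)$, $\mc P\cap\mc V_2(\lambda)$ and $\mc Q\cap\mc V_3(\lambda)$, respectively, and apply (\ref{eq:msg}) to $\mc U(\lambda)$. Integrating over $\lambda$ gives
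\begin{align}
\sum_tw(t)(r^*_t-r_t)\geq\Phi(h).\label{eq:slack}
\end{align}

To show that $\Phi(h)\geq0$, we compare $h$ with two kinds of rank functions. For $t\in\mc T$ and $0\leq l\leq s\leq K_1$, let
\begin{align*}
\delta_t(\mc V)&=[t\in\mc V],\\
\rho_{l,s}(\mc V)&=\min\big\{2,\ |\mc V\cap\{(l,1,0),(l,0,1),(s,0,0)\}|\big\}.
\end{align*}
The first is the entropy function of one bit. The second is that of two bits and their sum.

\begin{lemma}
\label{lem:atoms}
We have $\Phi(\delta_t)=0$ and $\Phi(\rho_{l,s})\geq0$.
\end{lemma}

\begin{IEEEproof}
Directly from (\ref{eq:Phi}), $\Phi(\delta_t)=\sum_ct_c\pi_c(t)-w(t)=0$.

For $g=\rho_{l,s}$, let $a=\pi_1(s,0,0)$, and let $x\geq x'$ be the two numbers $\pi_1(l,1,0)$ and $\pi_1(l,0,1)$. The integral of $g(\mc L_i|\mc V_1(\lambda))$ is as follows. For $i\leq l$, it is the sum of the two smallest of $a,x,x'$, namely $x'+\min(a,x)$. For $l<i\leq s$, it is $\min(a,x)$. For $i>s$, it is zero.

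The terms involving $\mc P$ and $\mc Q$ contribute $\pi_2(l,1,0)+\pi_3(l,0,1)$. The integral of $g(\mc U(\lambda))$ is the sum of the two largest of the three weights $w(l,1,0)$, $w(l,0,1)$ and $w(s,0,0)$. All three add up to
\[
l(x+x')+\pi_2(l,1,0)+\pi_3(l,0,1)+sa .
\]
Writing $w_{\min}$ for the smallest, we find
\[
\Phi(\rho_{l,s})=w_{\min}-lx-s\max(a-x,0).
\]

If $a\leq x$, this is non-negative, because $w_{\min}\geq w(l,0,0)=l\pi_1(l,0,0)\geq lx$. If $a>x$, we need $w_{\min}\geq sa-(s-l)x$. This bound is clear for $w(s,0,0)=sa$. Moreover,
\[
sa\leq w(s,1,0)\leq s\pi_1(l,1,0)+\pi_2(l,1,0)\leq w(l,1,0)+(s-l)x,
\]
and the same argument applies to $w(l,0,1)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:model}
For every polymatroid $h$ on $\mc T$, there is a non-negative combination $\tilde h$ of the functions $\delta_t$ and $\rho_{l,s}$ such that $\tilde h(\mc P)=h(\mc P)$, $\tilde h(\mc Q)=h(\mc Q)$, and, for every up-set $\mc V$ and every $i$,
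\[
\tilde h(\mc V)\geq h(\mc V),\qquad\tilde h(\mc L_i|\mc V)\leq h(\mc L_i|\mc V).
\]
\end{lemma}

The lemma is proved in the Appendix. It is modeled on the decomposition of a chain of subspaces and two further subspaces into pieces of dimension one and two, which is the type $D$ case of Gabriel's theorem \cite{Gab}. A polymatroid need not decompose in this way, but the inequalities above are enough.

Indeed, a termwise comparison in (\ref{eq:Phi}) gives $\Phi(h)\geq\Phi(\tilde h)$, and Lemma \ref{lem:atoms} gives $\Phi(\tilde h)\geq0$. By (\ref{eq:slack}), inequality (\ref{eq:price}) holds. This completes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:sharp}}

\subsection{Three Codes}

For each of three small partitions, we give a binary code and a price system under which the messages weigh more than the carriers. Each message $z_j$ and each carrier is one bit. A group is written as the string of its members. All the prices below are visibly non-increasing, so only the monotonicity of $w$ needs an argument.

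\emph{Sizes $(3,2,1)$.} The classes are $123$, $45$ and $6$. For $t=(i,j,k)$, let
\[
\pi_1=2+[j\leq1,\,k=0],\qquad\pi_2=3+2[i\leq1,\,j\leq1],\qquad\pi_3=3+2[i=0].
\]
Consider the excess of $w$ over $2i+3j+3k$. Raising $i$ by one lowers it by at most $2$. Raising $j$ by one lowers it by at most $i+2[i\leq1]\leq3$. Raising $k$ by one lowers it by at most $i\leq3$. Hence $w$ is non-decreasing. The code is
\[
\begin{array}{c|ccccc}
\text{message}&z_1&z_2&z_3&z_4&z_5\\\hline
\text{group}&146&456&124&1234&1234\\
w&10&11&9&12&12
\end{array}
\]
\[
\begin{array}{c|ccccccc}
\text{carrier}&z_1&z_1+z_2&z_1+z_3&z_1+z_2+z_3&z_4&z_5&z_3+z_4+z_5\\\hline
\text{group}&16&26&145&245&134&234&124\\
w&5&5&8&8&9&9&9
\end{array}
\]
Receivers $1,\ldots,6$ decode, in the order shown, $(z_1,z_3,z_4,z_5)$, $(z_3,z_5,z_4)$, $(z_4,z_5)$, $(z_4,z_5,z_3,z_1,z_2)$, $(z_2)$ and $(z_1,z_2)$. The messages weigh $54$ and the carriers $53$.

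\emph{Sizes $(2,2,2)$.} The classes are $12$, $34$ and $56$. For $t=(i,j,k)$, let
\[
\pi_1=2+[j\leq1,\,j+k\leq2],\qquad\pi_2=2+[i=0],\qquad\pi_3=2+[i\leq1,\,k\leq1].
\]
The excess of $w$ over $2(i+j+k)$ lies between $0$ and $2$, except at $(0,2,1)$. There $w=9$, while $w(1,2,1)=9$ and $w(0,2,2)=10$. Hence $w$ is non-decreasing. The code is
\[
\begin{array}{c|ccccc}
\text{message}&z_1&z_2&z_3&z_4&z_5\\\hline
\text{group}&1346&3456&1246&13456&1256\\
w&9&10&10&10&10
\end{array}
\]
\[
\begin{array}{c|ccccccc}
\text{carrier}&z_1&z_1+z_2&z_1+z_3+z_4&z_1+z_2+z_3&z_4&z_3+z_5&z_5\\\hline
\text{group}&134&234&1456&2456&1356&126&56\\
w&6&6&8&8&8&8&4
\end{array}
\]
The receivers decode $(z_1,z_4,z_3,z_5)$, $(z_3,z_5)$, $(z_1,z_2,z_4)$, $(z_1,z_2,z_3,z_4)$, $(z_4,z_2,z_5)$ and $(z_5,z_3,z_4,z_1,z_2)$. The messages weigh $49$ and the carriers $48$.

\emph{Sizes $(2,1,1,1)$.} The classes are $12$, $3$, $4$ and $5$. For $t=(i,j,k,l)$, let
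\[
\pi_1=2+[k=l=0],\qquad\pi_2=2+2[i=k=0],\qquad\pi_3=2+2[i=j=0],\qquad\pi_4=2 .
\]
The excess of $w$ over $2(i+j+k+l)$ always lies between $0$ and $2$, so $w$ is non-decreasing. The code is
\[
\begin{array}{c|cccc}
\text{message}&z_1&z_2&z_3&z_4\\\hline
\text{group}&45&35&13&123\\
w&6&6&5&8
\end{array}
\]
\[
\begin{array}{c|cccccc}
\text{carrier}&z_1&z_1+z_2&z_2+z_3&z_1+z_2+z_3&z_3+z_4&z_4\\\hline
\text{group}&5&15&34&14&13&23\\
w&2&4&4&4&5&5
\end{array}
\]
The receivers decode $(z_3,z_4)$, $(z_4)$, $(z_4,z_3,z_2)$, $(z_1)$ and $(z_1,z_2)$. The messages weigh $25$ and the carriers $24$.

\subsection{Extension to the Other Partitions}

Let $(K_1^0,\ldots,K_m^0)$ be one of the three patterns above, and consider $m$ classes of sizes $K_c\geq K_c^0$. Put $\bar t_c=\min(t_c,K_c^0)$ and
\[
\pi'_c(t)=\pi_c(\bar t\,)\,\frac{K_c^0}{\max(t_c,K_c^0)} .
\]
These functions are non-increasing, and their weight is $w'(t)=w(\bar t\,)$. They therefore form a price system.

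Place the code on $K_c^0$ receivers of each class $c$. Run in parallel one independent copy of it for each permutation of the receivers that preserves every class. The result is an outer code of a class-symmetric size $(\vec M,\vec N)$, so $\vec N\in\mc C(\vec M)$ by Lemma \ref{lem:outer}. In every copy the messages outweigh the carriers under $w'$. Hence $\vec N\notin\mc C^*(\vec M)$ by Lemma \ref{lem:dual}.

The same pair works after the partition is refined. Both vectors remain class-symmetric, and giving each new class the price of the class that contained it leaves the weight of every group unchanged.

Finally, take any partition as in Theorem \ref{thm:sharp}. If it has three classes, then $K_2\geq2$ and the sizes are not $(2,2,1)$. They are therefore componentwise at least $(3,2,1)$ or $(2,2,2)$. If it has four or more classes, then $K\geq5$, and it refines a partition into four classes with sizes at least $(2,1,1,1)$. This proves the first assertion. The second follows from Theorem \ref{thm:main}, since $(2,2,1)$ and $(1,1,1,1)$ have fewer than six receivers.

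\section{Conclusion}

Superposition coding and rate transfer generate the whole latent capacity region when the rates are symmetric within two classes of receivers, or among all but two receivers. For six or more receivers, no other partition has this property. Our arguments do not decide the sizes $(2,2,1)$ and $(1,1,1,1)$. For the partitions in Theorem \ref{thm:sharp}, they show that further coding operations are needed, but they do not determine the region. It would be interesting to know whether the region for three classes is always a polytope.

\appendices
\section{Proof of the Lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:dual}]
By Farkas' lemma, the dual cone of $\mc K_S$ is generated by the functions $t\mapsto t_c[t\in\mc D]$. The non-negative combinations of indicators of down-sets are exactly the non-negative non-increasing functions. This dual cone therefore consists of the functions $\sum_ct_c\pi_c(t)$ with each $\pi_c$ non-negative and non-increasing. Likewise, the dual cone of $\mc K_T$ consists of the non-decreasing functions that vanish at $0$. The dual of $\mc K_S+\mc K_T$ is the intersection of these two cones, that is, the set of weights of price systems. The cone $\mc K_S+\mc K_T$ is polyhedral, hence closed, and so equals its double dual.
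\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:model}]
For $0\leq s\leq K_1$ and $\mc F\subseteq\mc T$, define
\[
J_s(\mc F)=h(\mc L_s|\mc L_{s+1})-h(\mc L_s|\mc L_{s+1}\cup\mc F).
\]
This quantity is non-negative and non-decreasing in $\mc F$, and it depends only on $\mc F\cup\mc L_{s+1}$. By the chain rule,
\[
h(\mc F)=\sum_{s\geq0}J_s(\mc F),\qquad h(\mc L_i|\mc F)=\sum_{s\geq i}\big(J_s(\mc T)-J_s(\mc F)\big).
\]
Let $\tilde J_s$ be defined from $\tilde h$ in the same way. It suffices to construct $\tilde h$ so that, for every $s$,
\begin{align}
\tilde J_s(\mc V)\geq J_s(\mc V)\text{ for all up-sets $\mc V$, with equality for }\mc V=\mc T,\mc P,\mc Q.\label{eq:goal}
\end{align}

\emph{Step 1: an inequality for intervals of levels.} Put $\mc P_j=\mc P\cap\mc L_j$, $\mc Q_j=\mc Q\cap\mc L_j$ and $\mc Z=\mc P\cap\mc Q$. Define
\[
\beta_s=J_s(\mc P),\qquad\gamma_s=J_s(\mc Q),\qquad\tau_s=J_s(\mc Z),
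\]
and, for $j\leq s$,
\[
\varphi_{j,s}=\max\{J_s(\mc P_j\cup\mc Q),\,J_s(\mc P\cup\mc Q_j)\}.
\]
Then
\begin{align}
J_s(\mc T)\geq\varphi_{0,s}\geq\varphi_{1,s}\geq\cdots\geq\varphi_{s,s}\geq\max(\beta_s,\gamma_s).\label{eq:order}
\end{align}
We claim that, for $j\leq i$,
\begin{align}
\sum_{s=j}^i\varphi_{j,s}\leq\sum_{s=j}^i(\beta_s+\gamma_s-\tau_s).\label{eq:interval}
\end{align}
Both sets in the definition of $\varphi_{j,s}$ contain $\mc Z\cup\mc P_j\cup\mc Q_j$. Hence
\[
\varphi_{j,s}\leq J_s(\mc P_j\cup\mc Q)+J_s(\mc P\cup\mc Q_j)-J_s(\mc Z\cup\mc P_j\cup\mc Q_j).
\]
For $\mc F'\subseteq\mc L_j$, the chain rule gives
\[
\sum_{s=j}^i\big(J_s(\mc F\cup\mc F')-J_s(\mc F)\big)=h(\mc F'|\mc F\cup\mc L_{i+1}).
\]
The left side of (\ref{eq:interval}) minus the right side is therefore at most
\[
h(\mc P_j|\mc Q\cup\mc L_{i+1})+h(\mc Q_j|\mc P\cup\mc L_{i+1})-h(\mc P_j\cup\mc Q_j|\mc Z\cup\mc L_{i+1}).
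\]
The subtracted term equals $h(\mc P_j|\mc Z\cup\mc L_{i+1})+h(\mc Q_j|\mc P_j\cup\mc Z\cup\mc L_{i+1})$. Since $\mc Z\subseteq\mc Q$ and $\mc P_j\cup\mc Z\subseteq\mc P$, it is at least the sum of the other two terms. This proves (\ref{eq:interval}).

\emph{Step 2: the coefficients.} Give each level $s$ the supply
\[
\kappa_s=\beta_s+\gamma_s-\tau_s-\varphi_{s,s},
\]
which is non-negative by (\ref{eq:interval}) with $i=j=s$. Give each pair $l<s$ the demand $\varphi_{l,s}-\varphi_{l+1,s}\geq0$, which may be served by the levels $l,\ldots,s$.

The pairs with $j\leq l<s\leq i$ have total demand $\sum_{s=j}^i(\varphi_{j,s}-\varphi_{s,s})$. By (\ref{eq:interval}), this is at most $\sum_{s=j}^i\kappa_s$. For an arbitrary set of pairs, the levels that may serve them split into maximal intervals, and each pair lies within one of these intervals. Thus every set of pairs has demand at most the supply available to it. By the max-flow min-cut theorem, all demands can be met.

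For $l\leq s$, let $\nu_{l,s}\geq0$ be the total amount that level $l$ sends to pairs with second entry $s$. Then
\begin{align}
n_l:=\sum_{s\geq l}\nu_{l,s}\leq\kappa_l,\qquad\sum_{l=j}^s\nu_{l,s}\geq\varphi_{j,s}-\varphi_{s,s},\label{eq:flow}
\end{align}
and the second inequality is an equality for $j=0$. Define
\[
\tilde h=\sum_t\mu_t\delta_t+\sum_{l\leq s}\nu_{l,s}\rho_{l,s},
\]
where
\begin{align*}
\mu_{(s,0,0)}&=J_s(\mc T)-\varphi_{0,s},&\mu_{(s,1,0)}&=\varphi_{s,s}-\gamma_s,\\
\mu_{(s,1,1)}&=\tau_s+\kappa_s-n_s,&\mu_{(s,0,1)}&=\varphi_{s,s}-\beta_s.
\end{align*}
These coefficients are non-negative by (\ref{eq:order}) and (\ref{eq:flow}).

\emph{Step 3: verification of (\ref{eq:goal}).} Fix an up-set $\mc V$. Call level $l$ \emph{touched} if $\mc V$ contains at least one of $(l,1,0)$ and $(l,0,1)$, and \emph{covered} if it contains both. Per unit of its coefficient, $\rho_{l,s}$ contributes $[l\text{ touched}]$ to $\tilde J_l(\mc V)$, contributes $[l\text{ covered or }(s,0,0)\in\mc V]$ to $\tilde J_s(\mc V)$, and contributes nothing at other levels. When $l=s$ the two contributions add, since $(s,0,0)\in\mc V$ implies that $s$ is covered. Therefore
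\begin{align*}
\tilde J_s(\mc V)=\sum_{t\in\mc V,\ t_1=s}\mu_t+n_s[s\text{ touched}]
+\sum_{l\leq s}\nu_{l,s}\,[l\text{ covered or }(s,0,0)\in\mc V].
\end{align*}
The last sum vanishes unless $s$ is covered. We go through the possible slices $\{(t_2,t_3):(s,t_2,t_3)\in\mc V\}$, using the fact that the slices at lower levels are contained in this one.
\begin{enumerate}
\item The slice is empty. Then $\mc V\subseteq\mc L_{s+1}$, and $J_s(\mc V)=0=\tilde J_s(\mc V)$.
\item The slice is $\{(1,1)\}$. Then $\mc V\subseteq\mc L_{s+1}\cup\mc Z$, so $J_s(\mc V)\leq\tau_s\leq\mu_{(s,1,1)}=\tilde J_s(\mc V)$.
\item The slice is $\{(1,0),(1,1)\}$. Then $\mc V\subseteq\mc L_{s+1}\cup\mc P$, so $J_s(\mc V)\leq\beta_s$, with equality for $\mc V=\mc P$. Also, $\tilde J_s(\mc V)=\varphi_{s,s}-\gamma_s+\tau_s+\kappa_s=\beta_s$. The slice $\{(0,1),(1,1)\}$ is treated in the same way, with $\mc Q$ and $\gamma_s$.
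\item The slice is $\{(1,0),(0,1),(1,1)\}$. Let $j\leq s$ be the lowest covered level. The part of $\mc V$ below level $j$ lies entirely in $\mc P$ or entirely in $\mc Q$. Hence $\mc V$ is contained in $\mc L_{s+1}\cup\mc P\cup\mc Q_j$ or in $\mc L_{s+1}\cup\mc P_j\cup\mc Q$. By (\ref{eq:flow}),
\[
J_s(\mc V)\leq\varphi_{j,s}\leq\varphi_{s,s}+\sum_{l=j}^s\nu_{l,s}=\tilde J_s(\mc V).
\]
\item The slice contains $(0,0)$. Then $\mc L_s\subseteq\mc V$, so $J_s(\mc V)=J_s(\mc T)$. By the equality case of (\ref{eq:flow}),
\[
\tilde J_s(\mc V)=J_s(\mc T)-\varphi_{0,s}+\varphi_{s,s}+\sum_{l=0}^s\nu_{l,s}=J_s(\mc T).
\]
\end{enumerate}
This establishes (\ref{eq:goal}) and proves the lemma.
\end{IEEEproof}

\end{document}
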